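# SparseDraft: Tight Size Bounds for Sampling Design in Multi-Draft Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-draft speculative decoding proposes $k$ tokens from a vocabulary of size $n$ and tries to accept one without changing the target distribution. The best acceptance rule solves a linear program, which has on the order of $n^k$ variables for the usual samplers. SpecHub made this program linear in size for $k=2$ by redesigning the joint draft distribution. It left open whether sparse designs can keep their acceptance rate with more drafts.

We determine the cost of sparsity. Every $k$-draft sampler can be replaced by one whose program has $O(n\log k/\varepsilon^2)$ variables and whose optimal acceptance rate is at most $\varepsilon$ lower, simultaneously for all targets. This size is optimal in $n$, $k$ and $\varepsilon$. If no loss against optimally verified independent drafts is allowed, there is a sharp threshold. Linear size suffices when a bounded number of hub tokens hold more than $1/k$ of the draft mass, and size $\Omega(n^k)$ can be necessary when they hold less. Above the threshold, the optimal size with $h$ hubs is $\Theta(nh^{k-1}\log 2h)$ for every fixed $k\ge3$.

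## 1 Introduction

Speculative decoding (Leviathan et al., 2023; C. Chen et al., 2023) speeds up a large language model by letting a small model propose tokens that the large one checks in parallel. Multi-Draft Speculative Decoding (MDSD) proposes $k$ candidates for each position. An MDSD method makes two choices: how to sample the candidates, and how to verify them.

Most theory fixes the sampler. Optimal verification is then a problem of Optimal Transport with Membership cost (OTM), whose size is exponential in $k$ (Z. Sun et al., 2023). SpecHub (R. Sun et al., 2024) instead chooses a *sparse* joint draft distribution, so that the transport problem is small from the start. Each of its draft pairs contains the most likely token, called the hub. It provably does at least as well as OTM with independent drafts when the hub has draft probability above $1/2$.

That guarantee covers two drafts and a confident draft model. The authors suggested that sparse designs with several hubs might handle more drafts. This raises a general question: **how small can the verification problem be made, by changing the sampler, without losing acceptance on any target?**

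We answer it up to constant factors, both when an additive loss is allowed and when none is.

| Benchmark | Guarantee on every target | Number of variables |
|---|---|---|
| Any sampler | Loss at most $\varepsilon$ | $\Theta(n\log k/\varepsilon^2)$ |
| Any sampler | Factor $1-\varepsilon$ | $O(n\log(k/\varepsilon)/\varepsilon^2)$ and $\Omega(n\log k/\varepsilon^2)$ |
| Independent drafts, $h$ hubs of mass at least $(1+\gamma)/k$ | No loss | $\Theta(nh)$ for $k=2$; $\Theta(nh^{k-1}\log 2h)$ for $k\ge3$ |
| Independent drafts, hubs of mass at most $(1-\gamma)/k$, flat tail | No loss | $\Theta(n^k)$ |

*Table 1: Worst-case sizes for large $n$. Constants are absolute in the first two rows and may depend on $k$ and $\gamma$ in the last two.*

The first row covers sampling without replacement, and also any sampler tuned to prior knowledge of the target. Restricting attention to sparse designs therefore loses almost nothing. The last two rows show that SpecHub's constant $1/2$ cannot be improved by any design of linear size, and that for $k$ drafts it becomes $1/k$.

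## 2 Background

**Speculative Sampling.** We study one decoding position. Let $\mathcal V$ be the vocabulary, let $n=|\mathcal V|$, and assume $2\le k\le n$. The draft and target models give distributions $q$ and $p$ on $\mathcal V$. Candidates are chosen before $p$ is known. The verifier then sees $p$ and must output a token $Y\sim p$. A draft is accepted if $Y$ is a candidate.

**Draft Laws.** Order and repetition do not affect this event. We therefore define a *draft law* $Q$ to be a distribution on nonempty sets $S\subseteq\mathcal V$ with $|S|\le k$. We write $q^{\otimes k}$ for the law of the set of $k$ independent samples from $q$.

## 3 Mathematical Formulation of Sparse Draft Design

### 3.1 The Verification Program

Let $\alpha(p,Q)$ be the maximum of $\Pr(Y\in S)$ over couplings of $Y\sim p$ and $S\sim Q$. As in R. Sun et al. (2024), it is the value of the linear program

$$
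\max_{F\ge0}\ \sum_S\sum_{i\in S}F(S,i)
\quad\text{subject to}\quad
\sum_{i\in S}F(S,i)\le Q(S),\qquad \sum_{S\ni i}F(S,i)\le p(i).
$$

Any feasible $F$ gives a lossless verifier. It accepts $i$ with probability $F(S,i)/Q(S)$, and otherwise samples from the normalized unused part of $p$. The number of variables is

$$
\operatorname{size}(Q)=\sum_{S:\,Q(S)>0}|S|.
$$

Define the hitting probability $T_Q(A)=Q(S\cap A\ne\emptyset)$, a subadditive function of $A$. The max-flow min-cut theorem gives the subset formula of Hu et al. (2025):

$$
\alpha(p,Q)=\min_{A\subseteq\mathcal V}\,[\,p(\mathcal V\setminus A)+T_Q(A)\,]. \tag{1}
$$

### 3.2 Comparing Samplers

We say that $Q'$ *$\varepsilon$-dominates* $Q$ if $\alpha(p,Q')\ge\alpha(p,Q)-\varepsilon$ for every $p$. When $\varepsilon=0$ we say that $Q'$ *dominates* $Q$.

**Lemma 1 (Comparison).** *Let $c\in[0,1]$ and $\varepsilon\ge0$. Then $\alpha(p,Q')\ge c\,\alpha(p,Q)-\varepsilon$ for all $p$ if and only if $T_{Q'}(A)\ge c\,T_Q(A)-\varepsilon$ for all $A$.*

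*Proof.* Sufficiency follows from (1). For necessity, fix $A\ne\emptyset$ and draw $S\sim Q$. Choose $Y\in S\cap A$ if possible, and any $Y\in A$ otherwise. The law $p$ of $Y$ satisfies $\alpha(p,Q)\ge T_Q(A)$ and $\alpha(p,Q')\le T_{Q'}(A)$. ∎

In particular, $Q'$ dominates $q^{\otimes k}$ exactly when

$$
Q'(S\subseteq B)\le q(B)^k\quad\text{for all }B\subseteq\mathcal V. \tag{2}
$$

Against sampling without replacement, any change of design loses on some target.

**Proposition 1 (Rigidity).** *If $Q$ always drafts $k$ distinct tokens and $Q'$ dominates $Q$, then $Q'=Q$.*

*Proof.* Let $\Delta(A)=Q'(A\subseteq S)-Q(A\subseteq S)$. On singletons, $\Delta$ is nonnegative and has sum $\mathbb E_{Q'}|S|-k\le0$. So it vanishes there, and $|S|=k$ under $Q'$.

Suppose $\Delta$ vanishes on sets of size less than $j\le k$. For $|A|=j$, inclusion–exclusion gives $(-1)^{j+1}\Delta(A)=T_{Q'}(A)-T_Q(A)\ge0$. Also $\sum_{|A|=j}\Delta(A)=\binom kj-\binom kj=0$. Hence $\Delta$ vanishes on sets of size $j$, and the case $j=k$ is the claim. ∎

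We therefore compare approximately with general samplers and exactly with independent drafts.

## 4 SparseDraft

### 4.1 Sparsifying Any Sampler

Keeping and reweighting some of the sampler's own sets is not enough. Consider the law that drafts $k-1$ fixed tokens and one uniformly chosen other token. Apply Lemma 1 to the tokens whose sets were dropped. It shows that at least $(1-\varepsilon)(n-k+1)$ sets must be kept, so the size stays of order $nk$.

SparseDraft avoids this by adding noise before it subsamples.

**Algorithm 1: SparseDraft.** The input is a sampler for $Q$, a noise rate $\delta\in(0,1)$ and an integer $m$.

1. Independently for $\ell=1,\dots,m$, draw a set from $Q$ and list it as a $k$-tuple, repeating tokens if needed.
2. Replace each entry, independently with probability $\delta$, by a uniform token. Let $S_\ell$ be the resulting set.
3. Let $Q'$ be the empirical law of $S_1,\dots,S_m$. Draft from $Q'$ and verify with the program for $(p,Q')$.

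The output has law $p$ for every realization of $Q'$.

**Theorem 1 (Universal Sparsification).** *Let $Q$ be any draft law and let $\varepsilon\in(0,1)$.*

*(a) Run Algorithm 1 with $\delta=\varepsilon/2$ and $m=\lceil 4n(3+\ln k)/(k\varepsilon^2)\rceil$. Then*

$$
\operatorname{size}(Q')\le 4n(3+\ln k)/\varepsilon^2+k,
$$

*and $Q'$ $\varepsilon$-dominates $Q$ with probability at least $1-2e^{-2n/k}$.*

*(b) There is a draft law $Q'$ of size $O(n\log(k/\varepsilon)/\varepsilon^2)$ with $\alpha(p,Q')\ge(1-\varepsilon)\alpha(p,Q)$ for every $p$.*

*Proof.* See Appendix A. ∎

**Analysis.** A sample of about $(n/k)\log k$ sets is too small to estimate all $2^n$ hitting probabilities. Lemma 1, however, needs only lower bounds on them. The noise makes the chance that a set $A$ is hit too rarely decay exponentially in $|A|$, which pays for the union bound.

The program in (a) is a maximum flow problem. Rounding its capacities down to multiples of $\varepsilon/(n+m)$ keeps the verifier lossless and costs at most another $\varepsilon$. It can then be solved in time $(n\log k/\varepsilon^2)^{1+o(1)}$ (L. Chen et al., 2022).

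Part (b) also holds token by token. If a verifier for $Q$ accepts token $i$ with probability $w_i$, then $w(A)\le T_Q(A)$ for all $A$. By Lemma 1 and max-flow min-cut, some flow for $Q'$ delivers $(1-\varepsilon)w_i$ to every $i$. So in a tree where each node drafts and verifies its children separately, every prefix of depth $d$ keeps a fraction $(1-\varepsilon)^d$ of its acceptance probability.

### 4.2 Hubs and Exact Domination

**Theorem 2 (Domination of OTM).** *Fix $k\ge2$ and $\gamma\in(0,1/2]$. Suppose some $h$ tokens have total $q$-mass at least $(1+\gamma)/k$. Then $q^{\otimes k}$ is dominated by a draft law of size at most $2nh$ if $k=2$, and of size $O_{k,\gamma}(nh^{k-1}\log 2h)$ if $k\ge3$.*

*Proof.* See Appendix B. ∎

The construction reserves one draft for a hub and adjusts the others so that the average marginal is still $q$. Since the hub mass exceeds $1/k$, a hub is sometimes drawn twice. Replacing the duplicate by a fresh token gains enough to pay for sparsifying everything else.

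For example, take $k=4$ and a top token of probability at least $0.26$. Then a design of size $O(n)$ accepts at least as often as every lossless verifier of four independent drafts, on every target.

## 5 Lower Bounds

The following bounds hold for all draft laws, with arbitrary sets and weights.

**Theorem 3 (Optimality of SparseDraft).** *Let $k\ge2$ and $0<\varepsilon\le1/100$, and let $q$ be uniform. If $n$ is large enough in terms of $k$ and $\varepsilon$, every draft law that $\varepsilon$-dominates $q^{\otimes k}$ has size at least*

$$
\frac{n\lfloor\log_2k\rfloor}{20000\,\varepsilon^2}.
$$

*Proof.* See Appendix C.2. ∎

The same bound applies to the multiplicative guarantee, which is stronger. It also applies against sampling without replacement, which dominates $q^{\otimes k}$.

**Theorem 4 (Sharpness of the Hub Condition).** *Fix $k\ge2$ and $\gamma\in(0,1/2]$, and let $Q'$ dominate $q^{\otimes k}$.*

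*(a) Suppose $q(H)\le(1-\gamma)/k$ and every token outside $H$ has probability at most $\tau\le\gamma/k^2$. Then $Q'$ is supported on at least $\gamma/(2(k\tau)^k)$ sets. This is $\Omega(n^k)$ when $\tau=O(1/n)$.*

*(b) Suppose $q$ spreads mass $(1+\gamma)/k$ evenly over $h$ tokens and the rest evenly over the others. If $n$ is large enough in terms of $k$ and $h$, then $\operatorname{size}(Q')$ is $\Omega(nh)$ for $k=2$ and $\Omega_k(nh^{k-1}\log2h)$ for $k\ge3$.*

*Proof.* See Appendix C.3. ∎

Theorems 3 and 4(b) use one method. We pick a random set of tokens, and then add the tokens whose draft sets overlap it unusually much. In a sparse design these overlaps must fluctuate. Selecting from the far tail of the fluctuations gives the logarithmic factors.

## 6 Related Work

**Multi-Draft Speculative Decoding.** Khisti et al. (2025) and Hu et al. (2025) characterize optimal verification for a fixed sampler. Hu et al. also give a sparse sampler with $k-1$ deterministic tokens. It does not approximate OTM in general: for uniform $q$ and large $n$, it accepts a target uniform on $n/k$ other tokens with probability about $1/k$, while OTM achieves at least $1-1/e$.

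For independent drafts, Global Resolution (Thomas and Pal, 2026) approximates the optimal transport by convex minimization, and QuotaAccept (Z.-K. Chen et al., 2026) is optimal among sequential verifiers. Gumbo (Yi et al., 2026) verifies drafts sampled without replacement in linear time, but not optimally. Our results concern the smallest program obtainable over all samplers.

**Hypergraph Sparsification.** The function $T_Q$ is a coverage function. Hypergraph cuts and coverage functions have multiplicative sparsifiers with $O(n\log n/\varepsilon^2)$ sets (Y. Chen et al., 2020; Kenneth and Krauthgamer, 2023). These reweight existing sets, so the example in Section 4.1 forces their size to be of order at least $nk$.

The closest result is that of Bansal et al. (2019). Their cut sparsifiers have size $O(n\log(k/\varepsilon)/\varepsilon^2)$, with an error that grows with the size and total degree of $A$. Our error does not grow, which is possible because we add new sets and need only one direction. We borrow their vertex splitting and their counting of connected sets; they credit the latter to Frieze and Molloy and to Bilu and Linial.

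For $k=2$, Theorem 3 is a weighted relative of Alon's (1997) bound on edge expansion. Its form also parallels the extractor degree bound of Radhakrishnan and Ta-Shma (2000).

## 7 Conclusion

Sparse sampling design works for any number of drafts. At fixed accuracy, it reduces the verification program of any sampler to $O(n\log k)$ variables, and no design does better in the worst case. A guarantee with no loss against OTM is governed by hubs, with a sharp threshold at mass $1/k$.

## Limitations

This work is theoretical, and we claim no wall-clock speedup. Theorem 1(a) is algorithmic, while Theorems 1(b) and 2 are proved as existence results. The constants in Theorem 2 grow quickly with $k$. The lower bounds concern the size of the explicit program, and they do not exclude fast implicit verifiers for dense laws. We do not treat hub mass exactly $1/k$, or unbalanced trees in which draft positions have different values.

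## References

- N. Alon. 1997. On the edge-expansion of graphs. *Combinatorics, Probability and Computing*.
- N. Bansal, O. Svensson, and L. Trevisan. 2019. New notions and constructions of sparsification for graphs and hypergraphs. arXiv:1905.01495.
- C. Chen et al. 2023. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.
- Y. Chen, S. Khanna, and A. Nagda. 2020. Near-linear size hypergraph cut sparsifiers. arXiv:2009.04992.
- Z.-K. Chen, M.-H. Ding, W.-H. Guo, D.-C. Zhan, and H.-J. Ye. 2026. QuotaAccept: Exact and optimal sequential verification for multi-candidate speculative decoding. arXiv:2612.31275.
- M. Denuit, J. Dhaene, and C. Ribas. 2001. Does positive dependence between individual risks increase stop-loss premiums? *Insurance: Mathematics and Economics*.
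- T. E. Harris. 1960. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*.
- Z. Hu et al. 2025. Towards optimal multi-draft speculative decoding. *ICLR*.
- Y. Kenneth and R. Krauthgamer. 2023. Cut sparsification and succinct representation of submodular hypergraphs. arXiv:2307.09110.
- A. Khisti et al. 2025. Multi-draft speculative sampling: Canonical decomposition and theoretical limits. *ICLR*.
- Y. Leviathan, M. Kalman, and Y. Matias. 2023. Fast inference from transformers via speculative decoding. *ICML*.
- J. Radhakrishnan and A. Ta-Shma. 2000. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM Journal on Discrete Mathematics*.
- R. Sun, T. Zhou, X. Chen, and L. Sun. 2024. SpecHub: Provable acceleration to multi-draft speculative decoding. arXiv:2411.05289.
- Z. Sun et al. 2023. SpecTr: Fast speculative decoding via optimal transport. arXiv:2310.15141.
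- S. J. Szarek. 1976. On the best constants in the Khinchin inequality. *Studia Mathematica*.
- R. K. Thomas and A. Pal. 2026. Global Resolution: Optimal multi-draft speculative sampling via convex minimization. arXiv:2511.15898.
- A. J. Walker. 1977. An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software*.
- J. Yi, D. Y. Fu, and Y.-X. Wang. 2026. Gumbo: Gumbel optimized high-temperature speculative sampling. arXiv:2612.44440.

## Appendix A: Properties of SparseDraft

For sampled sets $S_1,\dots,S_m$, let $N(A)$ be the number of them that meet $A$.

### A.1 The Effect of Noise

**Lemma 2.** *In Algorithm 1, put $L=\delta^2km/n$. For every $A$, we have $\mathbb EN(A)\ge(1-\delta)mT_Q(A)$ and*

$$
\Pr\big[N(A)<(1-\delta)^2mT_Q(A)\big]\le e^{-L|A|}.
$$

*Proof.* Put $a=|A|/n$, $t=(1-\delta)T_Q(A)$ and $\sigma=\delta ka$. We may assume $t>0$. An entry that starts outside $A$ ends outside $A$ with probability $1-\delta a$. An entry that starts inside does so with probability $\delta(1-a)\le\delta(1-\delta a)$. Hence

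$$
\Pr(S_\ell\cap A=\emptyset)\le(1-t)(1-\delta a)^k\le(1-t)e^{-\sigma}.
$$

This proves the bound on the mean.

Let $X$ indicate that $S_\ell$ meets $A$, and put $z=\sigma/t$. Then

$$
\mathbb Ee^{-zX}\le e^{-z}+(1-t)e^{-\sigma}(1-e^{-z})\le e^{-\sigma}.
$$

The last inequality rearranges to $e^{tz}\le te^z+1-t$, which holds by convexity. Markov's inequality now gives

$$
\Pr[N(A)<(1-\delta)tm]\le e^{(1-\delta)\sigma m-\sigma m}=e^{-L|A|}. \qquad∎
$$

### A.2 Localizing the Failures

**Lemma 3.** *Let $S_1,\dots,S_m$ be i.i.d. subsets of a finite ordered set, each of size at most $k$. Suppose each point lies in $S_1$ with probability at most $d/m$, where $d\ge1$. Let $f$ be subadditive with $f(\emptyset)=0$, and suppose $\Pr[N(A)<f(A)]\le e^{-L|A|}$ for all $A$.*

*If $\eta:=32kde^{-L}\le1$, there is a random set $W$, containing each point with probability at most $\eta$, such that $N(A)\ge f(A)$ whenever $A\cap W=\emptyset$.*

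*Proof.* Join two points if they lie in a common $S_\ell$. Let $W$ be the union of all sets $A$ that induce a connected graph and have $N(A)<f(A)$. The function $N$ is additive over the connected components of any set, and $f$ is subadditive. This gives the last assertion.

Fix a point $i$. A connected set $A\ni i$ of size $j$ is spanned by a tree rooted at $i$ whose levels alternate between points and sample indices. Each point of $A$ appears once, $r\le j-1$ distinct indices appear, and a point adjacent to the index $\ell$ belongs to $S_\ell$. Record:

- the shape of the tree, for which there are at most $16^j$ choices;
- its indices, with at most $m^r$ choices;
- the rank of each non-root point within its parent set, with at most $k^{j-1}$ choices.

Fix a record and reveal its $r$ samples from the root downward. Each must contain a point that is already determined, so the record is valid with probability at most $(d/m)^r$.

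These samples determine $A$, and all of them meet $A$. The other samples are independent of them. So the conditional law of $N(A)$ stochastically dominates the unconditional law for that fixed set, and $N(A)<f(A)$ has conditional probability at most $e^{-Lj}$. Therefore

$$
\Pr(i\in W)\le\sum_{j\ge1}(16kde^{-L})^j\le\eta. \qquad∎
$$

### A.3 Proof of Theorem 1

**(a)** The size is at most $km$, and $L\ge3+\ln k$. By Lemma 1, it suffices to show $N(A)/m\ge T_Q(A)-2\delta$ for all $A$.

There are at most $(ek)^j$ sets of size $j>n/k$. By Lemma 2, the probability that any such set fails is at most $\sum_{j>n/k}e^{-2j}\le1.2\,e^{-2n/k}$.

There are at most $(ek)^{n/k}$ sets of size at most $n/k$. By the bound on the mean and Hoeffding's inequality, each fails with probability at most $e^{-2m\delta^2}=e^{-2Ln/k}$. Together they contribute at most $e^{-5n/k}$. The total is at most $2e^{-2n/k}$.

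**(b)** Write $\pi_i=T_Q(\{i\})$, so that $\sum_i\pi_i\le k$. Split token $i$ into $\max(1,\lceil\pi_in/k\rceil)$ copies, and use a uniform copy whenever $i$ is drafted. This at most doubles the vocabulary. Merging the copies afterwards preserves inequalities between hitting probabilities and does not increase size. After renaming, we may thus assume $\pi_i\le2k/n$ for all $i$.

Run Algorithm 1 with $\delta=\varepsilon/3$ and $m=\lceil Cn\ln(k/\delta)/(k\delta^2)\rceil$, for a large absolute constant $C$. Each token lies in $S_\ell$ with probability at most $3k/n$. By Lemma 2, we can apply Lemma 3 with $f=(1-\delta)^2mT_Q$ and $d=3L/\delta^2$. For large $C$ this gives $\eta\le\delta/k$. Hence some outcome has $\sum_{i\in W}\pi_i\le\delta$.

Give each $S_\ell$ weight $(1-\delta)/m$. Give each singleton $\{i\}$ with $i\in W$ weight $\pi_i$, and put the remaining weight on any singleton. Then

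$$
T_{Q'}(A)\ge(1-\delta)^3T_Q(A\setminus W)+\sum_{i\in A\cap W}\pi_i\ge(1-\varepsilon)T_Q(A).
$$

The size is at most $km+n$, and Lemma 1 finishes the proof. ∎

## Appendix B: The Hub Construction

### B.1 Sparsifying Product Laws

Condition (2) requires an error that is small both when $B$ is small and when its complement is small.

**Lemma 4.** *Let $k\ge3$ and $\lambda\in(0,1/2]$, and let $q_1,\dots,q_k$ be distributions on $\mathcal V$. There is a law on $O_k((n+1/\lambda)\lambda^{1-k}\ln(1/\lambda))$ tuples in $\prod_i\operatorname{supp}q_i$ such that, for every $B$,*

$$
\Pr(\text{all entries lie in }B)\le\prod_iq_i(B)+k4^k\lambda(y+\lambda)^{k-1}(1-y),
\qquad y=\frac1k\sum_iq_i(B).
$$

*Proof.* Take $k$ disjoint groups of $M=n+\lceil1/\lambda\rceil$ cells. A *transversal* consists of one cell from each group. For a set $C$ of cells, let $v_1,\dots,v_k$ be its densities in the groups and let $v$ be their mean.

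Draw $m=2kML\lambda^{1-k}$ independent uniform transversals. Here $L=O_k(\ln(1/\lambda))$ is chosen so that $m$ is an integer and

$$
L\ge2,\qquad e^{-L}\le\lambda,\qquad 32k(m/M)e^{-L}\le\lambda^k/(4k).
$$

*Step 1: containment.* The expected fraction of samples inside $C$ is $\prod_iv_i\le v^k$. Put $\Delta=\lambda(v+\lambda)^{k-1}$, so that $v^k+\Delta\le(v+\lambda)^k$. By Bernstein's inequality, the fraction exceeds its mean by $\Delta$ with probability at most

$$
\exp\big(-m\lambda^2(v+\lambda)^{k-2}/2\big)\le\exp\big(-L(|C|+\lambda kM)\big).
$$

This used $(v+\lambda)^{k-3}\ge\lambda^{k-3}$. The sum over all $C$ is

$$
e^{-L\lambda kM}(1+e^{-L})^{kM}\le e^{-(L-1)\lambda kM}\le e^{-3}.
$$

*Step 2: hitting.* Let $A$ be the complement of $C$. Its hitting probability $T(A)=1-\prod_iv_i$ satisfies

$$
|A|/(kM)=1-v\le T(A)\le k(1-v).
$$

The Chernoff bound gives $\Pr[N(A)<(1-\lambda)mT(A)]\le e^{-\lambda^2mT(A)/2}\le e^{-L|A|}$. Apply Lemma 3 with $f=(1-\lambda)mT$ and $d=m/M$. By Markov's inequality, $|W|\le\lambda^kM$ with probability at least $3/4$. Fix an outcome for which this holds and no deviation in Step 1 occurs.

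*Step 3: repair.* Give each sample weight $(1-\lambda^k)/m$. For each cell of $W$, add a transversal through it with weight $1/M$. Put the remaining weight on any transversal, and call the resulting law $D$.

Step 1 gives $D(S\subseteq C)\le\prod_iv_i+2\lambda(v+\lambda)^{k-1}$. As in Appendix A.3, Step 2 gives $T_D(A)\ge(1-2\lambda)T(A)$, and hence $D(S\subseteq C)\le\prod_iv_i+2k\lambda(1-v)$. Use the first bound for $v\le1/2$ and the second for $v>1/2$. In both cases,

$$
D(S\subseteq C)\le\prod_iv_i+k2^k\lambda(v+\lambda)^{k-1}(1-v). \tag{3}
$$

*Step 4: from cells to tokens.* Since $M\ge n$, the alias method (Walker, 1977) writes each $q_i$ as a uniform mixture of $M$ distributions, each supported on at most two tokens. Assign these distributions to the cells of group $i$, and label all cells independently. Output the labels of an independent transversal drawn from $D$. Each transversal gives at most $2^k$ tuples.

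Let $C$ be the set of cells with labels in $B$. The densities $v_i$ are now independent with means $q_i(B)$, so $\mathbb E\prod_iv_i=\prod_iq_i(B)$.

For $j\le k$ we have $\mathbb Ev^j\le(y+\lambda)^j$. Indeed, $\mathbb Ev^j$ is the probability that $j$ uniform cells all lie in $C$. Each successive cell repeats an earlier one with probability at most $1/M\le\lambda$, and is a new cell of $C$ with conditional probability at most $y$.

An increasing and a decreasing function of $v$ are negatively correlated. Therefore

$$
\mathbb E[(v+\lambda)^{k-1}(1-v)]\le(y+2\lambda)^{k-1}(1-y).
$$

Taking expectations in (3) proves the lemma. ∎

### B.2 Proof of Theorem 2

Put $\nu=\gamma/(2kh)$. From the $h$ given tokens, discard those of probability below $\nu$. The remaining set $H$ has $q(H)\ge(1+\gamma/2)/k$. Define

$$
u=q(\,\cdot\mid H),\qquad r=\frac{kq-u}{k-1},\qquad \beta=\frac{\gamma}{2k}.
$$

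Then $r$ is a distribution and $r\ge\beta u$. Fix $B$ and write $x=q(B)$. The AM–GM inequality gives the classical bound for stratified sampling,

$$
u(B)\,r(B)^{k-1}\le x^k.
$$

For $k=2$, the law $u\otimes r$ therefore satisfies (2), and its size is at most $2nh$.

Now let $k\ge3$. Write $r=\beta u+(1-\beta)r'$, where $r'$ is a distribution. Both $u$ and $r'$ are at most $kq$ pointwise. Expand $u\otimes r^{\otimes(k-1)}$ as a mixture of $2^{k-1}$ product laws, each with first factor $u$. We modify the terms in two ways.

- The term $u^{\otimes k}$ has weight $\beta^{k-1}$. Whenever its first two entries coincide, replace the second by a fresh sample from $q$. The new term uses at most $2nh^{k-1}$ sets. Its probability of $S\subseteq B$ falls by
$$
\sum_{a\in B}u(a)^2\,u(B)^{k-2}(1-x)\ge\nu\,u(B)^{k-1}(1-x).
$$
- Replace every other term by the law from Lemma 4, with a parameter $\lambda\le\nu$.

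Every set of the resulting law $Q'$ meets $H$, so (2) holds when $B\cap H=\emptyset$.

Otherwise $x\ge\nu\ge\lambda$. In each use of Lemma 4 we have $y\le kx$ and $1-y\le k(1-x)$. Hence, for a constant $C_k$,

$$
Q'(S\subseteq B)\le u(B)r(B)^{k-1}-\beta^{k-1}\nu\,u(B)^{k-1}(1-x)+C_k\lambda x^{k-1}(1-x).
$$

Take $\lambda=c\nu$, with $c=c(k,\gamma)>0$ small. If $u(B)\ge x/2$, the second term absorbs the third. If $t:=u(B)/x<1/2$, then

$$
u(B)r(B)^{k-1}=x^k\,t\Big(1+\frac{1-t}{k-1}\Big)^{k-1}\le x^k\,te^{1-t}\le\tfrac56x^k.
$$

In this case the slack $x^k/6\ge\nu x^{k-1}/6$ absorbs the third term.

Thus (2) holds for all $B$. Since $1/\lambda=O_{k,\gamma}(h)$ and $h\le n$, the size is as claimed. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Tools

We use Harris's (1960) inequality: two increasing functions of independent variables are nonnegatively correlated.

For a finitely valued random variable $X$ and $\rho\in(0,1)$, define its upper tail mean

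$$
\operatorname{top}_\rho(X)=\max_{\mathbb EI=\rho}\frac{\mathbb E[XI]}\rho=\min_t\Big(t+\frac{\mathbb E(X-t)_+}\rho\Big).
$$

Here $I$ ranges over indicators that may use extra randomness. Both sides are attained by thresholding $X$ at a quantile. In particular, we can take $I=\mathbf 1[\xi\le\psi(X)]$, with $\psi$ nondecreasing and $\xi$ an independent uniform variable. Independent thinning shows that $\operatorname{top}_\rho(X)\ge\mathbb E[X\mid E]$ whenever $\Pr(E)\ge\rho$.

The next lemma is a case of a known comparison for positively dependent sums (Denuit et al., 2001).

**Lemma 5.** *Let the indicators $Z_e$ be all increasing, or all decreasing, functions of independent bits. Let $g=\sum_ew_eZ_e$ with $w_e\ge0$. Let $g^\perp$ be the same sum with independent indicators of the same means. Then $\operatorname{top}_\rho(\pm g)\ge\operatorname{top}_\rho(\pm g^\perp)$.*

*Proof.* Let $\phi$ be convex, and separate one term by writing $g=wZ+g'$. Then

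$$
\phi(g)=\phi(g')+Z\,[\phi(g'+w)-\phi(g')].
$$

The bracket is nondecreasing in $g'$. By Harris's inequality, replacing $Z$ by an independent copy cannot increase $\mathbb E\phi(g)$. Repeat this for each term, conditioning on the copies already made. Finally take $\phi(x)=(\pm x-t)_+$. ∎

We also use a **concentration fact**. Consider at most $n$ indicators, each a function of some variables from an independent family. Suppose they use $O(n)$ variables in total, counted with multiplicity, and each variable is used $O(\sqrt n)$ times. Then only $O(n^{3/2})$ pairs are dependent. By Chebyshev's inequality, their sum is within $o(n)$ of its mean with probability $1-o(1)$.

Below, $n\to\infty$ with the other parameters fixed, and all error terms are uniform in $Q'$. We write $w_e=Q'(e)$ for a support set $e$, and $\pi_i=\sum_{e\ni i}w_e$.

### C.2 Proof of Theorem 3

Put $b=\lfloor\log_2k\rfloor$ and $D=b/(20000\varepsilon^2)$. Suppose that $Q'$ has size at most $Dn$ and $\varepsilon$-dominates $q^{\otimes k}$. By Lemma 1,

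$$
1-T_{Q'}(A)\le(1-|A|/n)^k+\varepsilon\quad\text{for all }A. \tag{4}
$$

*Step 1: tokens of low degree carry weight.* The degree of a token is the number of support sets containing it. Let $U$ be the set of tokens of degree at most $2D$, so that $|U|\ge n/2$. Apply (4) to the $\lceil|U|/k\rceil$ tokens of $U$ with the smallest $\pi_i$. This gives

$$
(1/k+o(1))\sum_{i\in U}\pi_i\ge1-e^{-1/2}-\varepsilon.
$$

Hence $\sum_{i\in U}\pi_i\ge k/3$ for large $n$.

*Step 2: a random test set.* Let $V_0\supseteq U$ be the set of tokens of degree at most $\sqrt n$. It omits only $o(n)$ tokens. For each support set $e$, pad $e\cap V_0$ with new private points to obtain a set $\bar e$ of exactly $k$ points. A *point* now means a token of $V_0$ or a padding point.

Put $\rho=1-2^{-1/(k-1)}$, which lies in $[1/(2k),1/k]$. Let $R$ contain each point independently with probability $\rho$. For $i\in\bar e$, define

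$$
Z_{e,i}=\mathbf 1[(\bar e\setminus\{i\})\cap R=\emptyset],\qquad g_i=\sum_{e:\,i\in\bar e}w_eZ_{e,i}.
$$

Each $Z_{e,i}$ is a fair bit that is decreasing in $R$.

For $i\in U$, let $I_i$ attain $\operatorname{top}_\rho(\pi_i-2g_i)$, using a private uniform variable $\xi_i$. For all other points, let $I_i=\mathbf 1[\xi_i\le\rho]$. Each $I_i$ is increasing in $(R,-\xi_i)$ and independent of the event $i\in R$. Set

$$
\bar A=R\cup\{i:I_i=1\},\qquad A=\bar A\cap V_0.
$$

Each token of $V_0$ avoids $A$ with probability $(1-\rho)^2$. The size and degree bounds let us apply the concentration fact to $|A|$. So (4) yields

$$
\mathbb E[1-T_{Q'}(A)]\le(1-\rho)^{2k}+\varepsilon+o(1). \tag{5}
$$

*Step 3: the test set is missed more often.* Define

$$
\rho_{e,i}=\Pr(I_i=1\mid\bar e\cap R=\emptyset)=\Pr(I_i=1\mid Z_{e,i}=1).
$$

Harris's inequality gives $\rho_{e,i}\le\rho$. Conditioning on $\bar e\cap R=\emptyset$ leaves a product measure, so the inequality applies again:

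$$
\Pr(\bar e\cap\bar A=\emptyset)\ge(1-\rho)^k\prod_{i\in\bar e}(1-\rho_{e,i})
\ge(1-\rho)^{2k}+\frac18\sum_{i\in\bar e}(\rho-\rho_{e,i}).
$$

The last step expands the product and uses $(1-\rho)^{2k-1}\ge1/8$.

If $\bar e$ misses $\bar A$, then $e$ misses $A$. For $i\in U$ we also have

$$
\sum_{e\ni i}w_e(\rho-\rho_{e,i})=\mathbb E[I_i(\pi_i-2g_i)]=\rho\operatorname{top}_\rho(\pi_i-2g_i).
$$

Averaging over $e$ therefore gives

$$
\mathbb E[1-T_{Q'}(A)]\ge(1-\rho)^{2k}+\frac\rho8\sum_{i\in U}\operatorname{top}_\rho(\pi_i-2g_i). \tag{6}
$$

*Step 4: the tail mean.* By Lemma 5, we may replace $\pi_i-2g_i$ by $\sum_{e\ni i}w_e\zeta_e$, where the $\zeta_e$ are independent uniform signs. There are at most $2D$ terms. Divide them into $b$ blocks, possibly empty, each of size at most $s=\lceil2D/b\rceil\le2/(100\varepsilon)^2$.

Consider the event that every block sum is positive, with ties decided by independent fair coins. It has probability $2^{-b}\ge\rho$. Given this event, the mean of each block sum equals its unconditional mean absolute value.

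Khinchin's inequality states that $\mathbb E|\sum_ew_e\zeta_e|\ge\|w\|_2/\sqrt2$ (Szarek, 1976). Applying it and Cauchy–Schwarz to each block gives

$$
\operatorname{top}_\rho(\pi_i-2g_i)\ge\pi_i/\sqrt{2s}\ge50\varepsilon\pi_i.
$$

The last term of (6) is thus at least $\frac1{16k}\cdot50\varepsilon\cdot\frac k3=\frac{25}{24}\varepsilon$. This contradicts (5) for large $n$. ∎

### C.3 Proof of Theorem 4

Domination implies

$$
\pi_i\ge1-(1-q(i))^k\ge kq(i)-\tfrac12k^2q(i)^2,\qquad w_e\le q(e)^k. \tag{7}
$$

**(a)** Summing the first bound over $i\notin H$ gives

$$
\mathbb E|S\setminus H|\ge k(1-q(H))-k^2\tau/2\ge k-1+\gamma/2.
$$

So with probability at least $\gamma/2$, the set $S$ consists of $k$ tokens outside $H$. By (7), each such set has weight at most $(k\tau)^k$. This proves (a).

**(b)** Let $H$ be the set of the $h$ hubs, and put $K=4^{k+1}$. Every token must occur in some support set, so the size is at least $n$. This settles the case $h<K$. For $h\ge K$, define

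$$
d=\begin{cases}1/2,&k=2,\\ \lfloor\log_Kh\rfloor\cdot\lfloor h^{k-2}/K\rfloor,&k\ge3.\end{cases}
$$

It suffices to refute $\operatorname{size}(Q')\le nhd/(20K)$. Suppose this bound holds.

*Step 1: choosing a hub.* By (7), the $O(n)$ sets without a hub have total weight $O(n^{1-k})=o(1)$. Summing (7) outside $H$ gives

$$
\sum_{a\in H}\pi_a=\mathbb E|S\cap H|\le1+\gamma+o(1).
$$

Hence the sets with exactly one hub have total weight at least $1/2-o(1)$. Subtracting the lower bounds (7) for the other hubs also gives, for each $a\in H$,

$$
\pi_a\le\frac{1+\gamma}h+\frac{(1+\gamma)^2}{2h}+o(1)\le\frac3h.
$$

Let $E_a$ be the family of support sets whose only hub is $a$. Fewer than $h/20$ hubs have $\sum_{e\in E_a}|e|>nd/K$, and their families have total weight at most $3/20$. So we can fix a hub $a$ with

$$
\sum_{e\in E_a}|e|\le\frac{nd}K,\qquad \omega:=\sum_{e\in E_a}w_e\ge\frac{0.3}h.
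$$

From now on, degrees are counted within $E_a$.

*Step 2: a random test set.* Let $G$ be the set of the $o(n)$ non-hub tokens of degree above $\sqrt n$. For $e\in E_a$, pad $e\setminus(G\cup\{a\})$ with private points to obtain a set $\bar e$ of exactly $k-1$ points. A *point* now means a padding point or a token outside $H\cup G$.

Let $R$ contain each point independently with probability $1/h$, and define

$$
Z_{e,i}=\mathbf 1[\bar e\setminus\{i\}\subseteq R],\qquad g_i=\sum_{e\in E_a:\,i\in\bar e}w_eZ_{e,i}.
$$

Each $Z_{e,i}$ is increasing in $R$ and has mean $h^{2-k}$. We choose indicators $I_i$, using private randomness, such that

$$
\mathbb E[I_ig_i]\ge(K/h)\,\mathbb Eg_i. \tag{8}
$$

For padding points, and for the at most $n/K$ tokens of degree above $d$, take an independent indicator of mean $K/h$. For every other point, let $I_i$ attain $\operatorname{top}_{1/h}(g_i)$.

We check (8) in this last case. If $k=2$, the degree is zero and $g_i=0$. If $k\ge3$, use Lemma 5 to pass to independent indicators. Divide them into $b=\lfloor\log_Kh\rfloor$ blocks of size at most $\lfloor h^{k-2}/K\rfloor$. Each block sum is nonzero with probability at most $1/K$. Using independent coins, enlarge each of these events to have probability exactly $1/K$. Their intersection has probability $K^{-b}\ge1/h$, and conditioning on it multiplies every block mean by $K$. Thus $\operatorname{top}_{1/h}(g_i)\ge K\,\mathbb Eg_i$, which gives (8).

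*Step 3: the contradiction.* Let $B$ consist of $a$, the set $G$, and all tokens that lie in $R$ or have $I_i=1$. Its expected number of non-hub tokens is at most $3n/h+o(n)$. By the concentration fact,

$$
\mathbb E\,q(B)^k\le(4/h)^k+o(1).
$$

If $I_iZ_{e,i}=1$ for some $i\in\bar e$, then $e\subseteq B$. Each $\bar e$ has $k-1$ points, so (8) gives

$$
\mathbb E\,Q'(S\subseteq B)\ge\frac1{k-1}\sum_i\mathbb E[I_ig_i]\ge Kh^{1-k}\omega\ge1.2\,(4/h)^k.
$$

For large $n$, this contradicts (2). ∎
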